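# A Zeno effect for the Gibbs zig-zag sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs zig-zag sampler moves parameters by a zig-zag process and redraws hyperparameters at a rate $\eta$. Existing tuning advice assumes that raising $\eta$ costs computing time but does not harm mixing. We show that it can. In latent Gaussian models with a half-Cauchy scale prior, the sampler comes to a halt as $\eta\to\infty$, even when every update is an exact conditional draw. For a class of hierarchical models we determine the relaxation time up to constants that depend neither on $\eta$ nor on the scale prior. The formula identifies, up to a bounded factor, all shapes that the asymptotic variance can take as a function of $\eta$. Setting the speed of each coordinate equal to its current scale removes the effect, and attains the smallest order of cost possible for samplers of this type.

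## 1 Introduction

Piecewise deterministic Markov processes (PDMPs) such as the zig-zag (ZZ) process (Bierkens et al., 2019) and the bouncy particle sampler (Bouchard-Côté et al., 2018) are an established non-reversible alternative to classical Markov chain Monte Carlo. The Gibbs zig-zag (GZZ) sampler of Sachs et al. (2023) adapts them to hierarchical models. The parameters follow a ZZ process, and the hyperparameters are updated at the arrival times of a Poisson process with rate $\eta$.

There are good reasons to expect that a larger $\eta$ can only improve mixing. This is true when both components are reversible, by the ordering of Peskun (1973), and an analogous statement underlies infinite swapping in parallel tempering (Dupuis et al., 2012; Lu and Vanden-Eijnden, 2019). Excessive velocity refreshment is known to slow a PDMP down, but a hyperparameter update does not touch the velocity. In the experiments of Sachs et al. (2023), the autocorrelation time falls like $\eta^{-1}$ and then levels off, and their rule for choosing $\eta$ rests on this shape.

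Existing theory does not decide the matter. Peskun's theorem can fail for non-reversible chains (Neal, 2004), and its extension by Andrieu and Livingstone (2021) requires a sign condition that hyperparameter updates do not satisfy. The ergodicity theorem of Sachs et al. (2023) does not quantify the role of $\eta$, which they leave as an open problem. The hypocoercive bounds of Andrieu et al. (2021) and Lu and Wang (2022) concern a single potential with a controlled Hessian, whereas the conditional Hessians of a hierarchical model are typically unbounded. Closest to our mechanism are the results of Bierkens et al. (2025) and Agrawal et al. (2024), who show that anisotropy and sub-sampling, respectively, make the ZZ process diffusive by increasing its flip rate.

In this article, we ask whether the hyperparameters can be updated too often, even if updates are free. They can. For an arbitrary target, a coordinate freezes as $\eta\to\infty$ whenever the corresponding derivative of the potential has infinite conditional absolute mean. We call this a Zeno effect, after the freezing of a frequently observed quantum system (Misra and Sudarshan, 1977).

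Our main result is quantitative. Suppose that each parameter is shrunk towards an unknown centre, with an unknown scale $\tau\in(0,1]$ whose prior is $\nu$. Under conditions given below, the relaxation time is of order

$$
\Gamma(\eta)=\frac{\mathbb E_\nu\min(\eta,\tau^{-1})}{\mathbb E_\nu\min(1,\eta^2\tau^2)},\tag{1}
$$

uniformly in $\eta$ and $\nu$. It follows that the asymptotic variance can have any number of arbitrarily deep local minima in $\eta$, and that the existing tuning rule can lose an unbounded factor. We also give a modification of the sampler that needs no tuning and has optimal cost up to a constant.

Section 2 recalls the sampler. Section 3 states the results, Section 4 applies them to specific priors, and Section 5 discusses their limits. General conditions and all proofs are in the appendices.

## 2 The Gibbs zig-zag sampler

The target is a probability measure

$$
\pi(\mathrm d\xi,\mathrm d\alpha)=\exp\{-U(\xi,\alpha)\}\,\mathrm d\xi\,\mathrm d\alpha ,
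$$

where $\xi\in\mathbb R^p$ and $\mathrm d\alpha$ is a $\sigma$-finite measure on a standard Borel space. We assume that $U$ is continuously differentiable in $\xi$ and that $\alpha$ is not almost surely constant. The symbols $\partial_i$ and $\nabla$ always refer to $\xi$. The velocity $\theta$ has the uniform law $\mu$ on $\{-1,1\}^p$. Unless indicated otherwise, expectations, inner products and $L^2$ norms are taken under $\pi\otimes\mu$.

Let $F_ig$ be the function $g$ evaluated with the sign of $\theta_i$ reversed. Let $\mathcal Q$ be a Markov kernel that changes only $\alpha$, does not depend on $\theta$, and preserves $\pi(\mathrm d\alpha\mid\xi)$. The GZZ process has generator

$$
\mathcal L=\mathcal L_{\rm ZZ}+\eta(\mathcal Q-I),\qquad
\mathcal L_{\rm ZZ}\,g=\sum_{i=1}^p\{\theta_i\partial_ig+\lambda_i(F_ig-g)\},\qquad
\lambda_i=(\theta_i\partial_iU)^++\gamma_i .\tag{2}
$$

The refreshment rates $\gamma_i(\xi,\alpha)$ are continuous in $\xi$. As in Sachs et al. (2023), they satisfy $0<\underline\gamma\le\gamma_i\le\overline\gamma<\infty$. We call $\mathcal Q$ reversible or ergodic if it has that property for each $\xi$, and exact if it draws from $\pi(\mathrm d\alpha\mid\xi)$.

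We measure efficiency by the relaxation time and, for $f\in L^2$, by the asymptotic variance:

$$
T(\eta)=\inf\{t:\|e^{t\mathcal L}\|_{L^2_0\to L^2_0}\le e^{-1}\},\qquad
\sigma_f^2(\eta)=\limsup_{\varepsilon\downarrow0}\,2\langle f_0,(\varepsilon-\mathcal L)^{-1}f_0\rangle .\tag{3}
$$

Here $L^2_0$ is the space of centred functions and $f_0=f-\mathbb Ef$. If $T(\eta)<\infty$, then $\sigma^2_f(\eta)\le4T(\eta)\operatorname{Var}(f)$, and $\sigma_f^2(\eta)$ is the variance in the central limit theorem for stationary time averages of $f$ (Bhattacharya, 1982).

## 3 Dependence on the update rate

### 3.1 General targets

We begin with an elementary constraint: on logarithmic axes, the variance curve has slope between $-1$ and $1$.

**Proposition 1.** *If $\mathcal Q$ is reversible, then for all $f\in L^2$ and $0<\eta<\eta'$,*

$$
(\eta/\eta')\,\sigma_f^2(\eta)\le\sigma^2_f(\eta')\le(\eta'/\eta)\,\sigma_f^2(\eta).
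$$

Formally, letting $\eta\to\infty$ replaces each flip rate by its average over $\pi(\mathrm d\alpha\mid\xi)$. This average may be infinite. To describe what happens then, define

$$
\Lambda_i(\xi;\eta)=\inf_v\ \mathbb E\{(|\partial_iU|+2\gamma_i)v^2+\eta\,v(v-\mathcal Qv)\mid\xi\},\tag{4}
$$

where $v$ ranges over functions in $L^2\{\pi(\mathrm d\alpha\mid\xi)\}$ with mean one.

**Theorem 2 (Zeno effect).** *Let the GZZ process be stationary.*

1. *For all $t,\eta>0$, we have $\mathbb E\{\xi_i(t)-\xi_i(0)\}^2\le2t\,\mathbb E\{1/\Lambda_i(\xi;\eta)\}$.*
2. *If $\mathcal Q$ is ergodic and $\mathbb E(|\partial_iU|\mid\xi)=\infty$ almost surely, this bound tends to zero as $\eta\to\infty$. Moreover, $\sigma_f^2(\eta)\to\infty$ for every non-constant square-integrable function $f$ of $\xi_i$.*
3. *If $\mathbb E|\partial_iU|<\infty$, there is no freezing: $\mathbb P\{|\xi_i(t)-\xi_i(0)|=t\}\ge1-t\,\mathbb E\lambda_i$ for every $\eta$.*

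### 3.2 Hierarchical priors

Consider a likelihood $\exp\{-\ell(\xi)\}$ and the prior

$$
\xi_i\mid m,\tau\ \overset{\rm ind}{\sim}\ {\rm Normal}(m_i,\tau_i^2)\quad(i=1,\dots,p),\qquad\alpha=(m,\tau).\tag{5}
$$

The centres $m$ and scales $\tau$ are a priori independent. Each $\tau_i$ has prior $\nu$, an arbitrary probability measure on $(0,1]$. Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and let $\exp(-\bar U)$ be the marginal posterior density of $\xi$. We consider two settings, each with exact updates and a constant $M\ge1$.

**(I) Correlated centres.** Here $m\sim{\rm Normal}(0,\Sigma)$ with $\Sigma$ positive definite, and the $\tau_i$ are either independent or all equal. The likelihood satisfies $|\nabla\ell|\le M\langle\xi\rangle$ and $\xi\cdot\nabla\ell\ge-M\langle\xi\rangle$.

This is a latent Gaussian model with a structured and an unstructured effect, in the style of Besag et al. (1991). The conditions on $\ell$ hold for logistic, probit, Gaussian and Student regression.

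**(II) Independent centres.** Here the $\tau_i$ are independent, and the $m_i$ are independent with a $C^1$ density $p_0$ satisfying $|(\log p_0)'|\le M$. We require $\bar U\in C^2$ and $M^{-1}I\preceq\nabla^2\bar U\preceq MI$.

If $(\log p_0)''$ is continuous and bounded, the Hessian of $\bar U-\ell$ is bounded uniformly in $\nu$ and $p$. The last requirement then holds for every $\nu$ once $\ell$ has bounded Hessian and is sufficiently strongly convex.

Setting (I) is a special case of Assumption 1 in Appendix A, which involves no Gaussian structure. We write $x\asymp y$ if $x/y$ is bounded above and below by positive constants.

**Theorem 3 (Relaxation time).** *In setting (I), in setting (II), or under Assumption 1, we have for all $\eta>0$ and $j=1,\dots,p$,*

$$
T(\eta)\asymp\Gamma(\eta),\qquad\sigma^2_{\xi_j}(\eta)+\eta^{-1}\asymp\Gamma(\eta).\tag{6}
$$

*The constants do not depend on $\eta$ or $\nu$. In setting (II) they depend only on $(M,\underline\gamma,\overline\gamma)$, and so are free of the dimension. Under Assumption 1 they also depend on $p$, and in setting (I) on $p$ and $\Sigma$.*

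Formula (1) has a simple interpretation. A value of $\alpha$ lasts for a time of order $\eta^{-1}$ and confines the particle to a well of width $\tau$. The well turns the particle at rate $\tau^{-1}$, but it can erase the memory of the velocity only once. The numerator is therefore the rate at which this memory is lost. The denominator is the squared distance covered between updates, relative to free flight. Frequent updates do harm because they create more narrow wells, each centred near the current position.

The formula implies that Proposition 1 is, up to a bounded factor, the only restriction on the shape of the variance curve.

**Theorem 4 (Possible shapes).** *In setting (I), fix $p$, $\Sigma$, $\ell$ and constant refreshment rates. There is a constant $C$ with the following property. Let $b>1$, and let $Z:[1,b]\to(0,\infty)$ satisfy $|\log Z(x)-\log Z(y)|\le|\log x-\log y|$. Then there are a finitely supported prior $\nu$ and numbers $A,\eta_0>0$ such that*

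$$
C^{-1}A\,Z(x)\le\sigma^2_{\xi_j}(\eta_0x)\le CA\,Z(x)\qquad(1\le x\le b;\ j=1,\dots,p).
$$

*The same bounds hold for $T(\eta_0x)$.*

### 3.3 Scale-adapted speeds

Let coordinate $i$ move at a speed $s_i(\alpha)\in(0,1]$, so that

$$
\mathcal L_{\rm ZZ}\,g=\sum_{i=1}^p\{s_i\theta_i\partial_ig+\lambda_i(F_ig-g)\},\qquad\lambda_i=s_i(\theta_i\partial_iU)^++\gamma_i.\tag{7}
$$

For fixed $\alpha$ this is a ZZ process in rescaled coordinates, so $\pi\otimes\mu$ remains invariant. To compare samplers with different speeds, we count events per relaxation time:

$$
{\rm Cost}(\eta)=\Big(\eta+\sum_i\mathbb E\lambda_i\Big)\,T(\eta).
$$

**Theorem 5.** *Let Assumption 1 hold and take $s_i=\tau_i$. Then $\sum_i\mathbb E\lambda_i\le C$ and*

$$
T(\eta)\le C(1+\eta^{-1})\min\Big\{\frac{1+\eta}{\mathbb E_\nu\tau^2},\ \frac1{(\mathbb E_\nu\tau)^2}\Big\},
$$

*with $C$ independent of $\eta$ and $\nu$. In particular, $T(\eta)$ stays bounded as $\eta\to\infty$, and ${\rm Cost}(1)\le C/\mathbb E_\nu\tau^2$.*

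Sachs et al. (2023) also introduce Gibbs-PDMP samplers, in which the ZZ process is replaced by another process that keeps $\alpha$ fixed. Appendix C gives the precise class that we consider.

**Theorem 6.** *Let Assumption 1 hold. The following bounds hold with constants $c>0$ independent of $\eta$ and $\nu$.*

1. *Every Gibbs-PDMP sampler satisfies $\eta\,T(\eta)\ge c/\mathbb E_\nu\tau^2$.*
2. *If $\mathrm d\xi/\mathrm dt=\theta$ and $\mathbb E|\theta|^2<\infty$, then $T(\eta)\ge c\,\eta\,\nu(\tau\le\eta^{-1})$, where $c$ also depends on $\mathbb E|\theta|^2$.*

By the first part, the choice $s_i=\tau_i$ and $\eta=1$ has the optimal order of cost for every prior $\nu$. By the second, a slowdown also occurs for the bouncy particle sampler and for randomized Hamiltonian Monte Carlo with a fixed mass matrix.

**Remark 1.** With $s_i=\tau_i$, the ZZ process has unit speed in the non-centred coordinates $(\xi_i-m_i)/\tau_i$, while the hyperparameter update remains centred. This is in the spirit of Papaspiliopoulos et al. (2007) and Yu and Meng (2011). Hyperparameter-dependent masses appear in Zhang and Sutton (2014), and position-dependent ZZ speeds in Vasdekis and Roberts (2023). Our contribution here is the uniform bound and its optimality.

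## 4 Examples

### 4.1 Variances bounded away from zero

Consider logistic regression with exact updates and a conditionally Gaussian prior with mean zero, whose variances lie in a compact subset of $(0,\infty)$. This covers both examples of Sachs et al. (2023) if their variance priors are truncated. Assumption 1 holds with $\tau_i\equiv1$ and $m\equiv0$, so

$$
T(\eta)\asymp\max(1,\eta^{-1}).
$$

This is the curve seen in their experiments.

### 4.2 Continuous scale priors

In model (5), let $\nu$ have a density comparable to $\tau^{\beta-1}$ on $(0,1]$. For $\eta\ge2$, Theorem 3 gives

$$
T(\eta)\asymp\begin{cases}1&(\beta>1),\\ \log\eta&(\beta=1),\\ \eta^{1-\beta}&(0<\beta<1).\end{cases}
$$

The uniform prior and the truncated half-Cauchy prior (see Gelman, 2006) have $\beta=1$. A truncated gamma prior on $\tau^2$ with shape $a$ has $\beta=2a$. For $\beta<1$, Theorem 6 gives the same power of $\eta$ as a lower bound for every sampler covered by its second part.

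In setting (I), Theorem 2 and Assumption 1(B) show that the sampler freezes if and only if $\mathbb E_\nu\tau^{-1}=\infty$. Freezing also occurs under an untruncated half-Cauchy prior, with any ergodic $\mathcal Q$, provided the posterior is proper. Indeed, the event $\tau\in(0,1]^p$ alone makes $\mathbb E(|\partial_iU|\mid\xi)$ infinite.

### 4.3 Choice of the update rate

Sachs et al. (2023) suggest a rate $\eta_*$ at which hyperparameter updates take a fixed fraction $r$ of the computing time. Proposition 1 proves one half of their reasoning, for every target and reversible $\mathcal Q$. Since $\eta\,\sigma_f^2(\eta)$ is non-decreasing, no rate above $\eta_*$ improves the variance per unit of computing time by more than a factor $1/r$.

Rates below $\eta_*$ can be better by an unbounded factor. Take setting (I) with the spike-and-slab prior $\nu=(\delta_\varepsilon+\delta_1)/2$. The flip rate is of order $\varepsilon^{-1}$, and

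$$
\Gamma(\eta)\asymp\eta^{-1}+\min(\eta,\varepsilon^{-1}).
$$

As $\varepsilon\to0$ we obtain the following orders.

| Sampler | $\eta$ | Events per unit time | $T(\eta)$ | Cost |
|---|---|---|---|---|
| Unit speeds, balanced computing times | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ |
| Unit speeds, best rate | $1$ | $\varepsilon^{-1}$ | $1$ | $\varepsilon^{-1}$ |
| Speeds $s_i=\tau_i$ | $1$ | $1$ | $1$ | $1$ |

## 5 Discussion

Hyperparameter updates help the GZZ sampler to leave a conditional distribution, but they can also destroy the persistence of its velocity. Formula (1) gives the balance between these effects, and scale-adapted speeds keep the second one bounded.

Several restrictions remain. The results concern $L^2$ convergence and stationary averages, and they assume positive refreshment. The two-sided estimate needs bounded scales, and its constants are free of the dimension only in setting (II). In particular, it does not cover the examples of Sachs et al. (2023) with their untruncated priors. Our cost counts events and ignores rejected proposals in Poisson thinning.

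It would be interesting to know whether the frozen process, accelerated by the factor $\Gamma(\eta)$, converges to a diffusion. Another question is whether joint log-concavity of the target excludes a slowdown by more than a constant factor.

## A General conditions

The following assumption says that the hyperparameters determine $\xi_i$ to within a distance of order $\tau_i$, and no better. We write $\nu(h)=\mathbb E_\nu h(\tau)$.

**Assumption 1.** There are measurable functions $\tau(\alpha)\in(0,1]^p$ and $m(\alpha)\in\mathbb R^p$, and a probability measure $\boldsymbol\nu$ whose one-dimensional marginals all equal $\nu$, such that $(\xi,\tau)$ has law $\exp\{-V(\xi,\tau)\}\,\mathrm d\xi\,\boldsymbol\nu(\mathrm d\tau)$ under $\pi$. The function $V$ is continuously differentiable in $\xi$. For some $M\ge1$ and all $i$, $\xi$ and $\tau$, the following hold.

**(A)** $|V(0,\tau)|\le M$, $\ |\nabla V|\le M\langle\xi\rangle$, and $\xi\cdot\nabla V\ge|\xi|^2/M-M$.

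**(B)** We have

$$
\mathbb E\{(\xi_i-m_i)^2\mid\xi,\tau\}\le M\langle\xi\rangle^2\tau_i^2,\qquad\mathbb E\{(\partial_iU)^2\mid\xi,\tau\}\le M\langle\xi\rangle^2\tau_i^{-2},
$$

and $\mathbb E(1+|\partial_iU|\mid\xi,\tau)\ge(M\tau_i)^{-1}$ when $|\xi|\le1$.

**(C)** For bounded functions $h,k\ge0$, with $h$ non-decreasing and $k$ non-increasing,

$$
\mathbb E\{h(\tau_i)\mid\xi\}\ge\nu(h)/M,\qquad\mathbb E\{k(\tau_i)\mid\xi\}\le M\nu(k).
$$

**(D)** The kernel $\mathcal Q$ is reversible, with spectral gap at least $1/M$ for each $\xi$.

**Proposition 7.** *Setting (I) satisfies Assumption 1, with a constant that does not depend on $\nu$.*

## B Proofs

### B.1 Additional notation and two lemmas

We work with the generator (7), taking $s_i=1$ unless stated otherwise. Constants $c,C>0$ may change between lines and have only the dependence allowed in Theorem 3. Put

$$
\Theta_i=\tfrac12(I-F_i),\qquad D=I-\mathcal Q,\qquad a_i=s_i|\partial_iU|+2\gamma_i,\qquad
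\mathcal B=\sum_is_i\theta_i(\partial_i-\partial_iU\,\Theta_i).
$$

Then $\mathcal L=\mathcal B-\sum_ia_i\Theta_i-\eta D$. The operator $\Theta_i$ is the orthogonal projection onto functions that are odd in $\theta_i$. Let $P=\mathbb E(\cdot\mid\xi,\theta)$ and $\Pi=\mathbb E(\cdot\mid\xi)$, and let $\mathbb E_\mu$ denote the average over $\theta$ alone.

Let $\mathscr S$ be the space of bounded measurable functions that are $C^1$ in $\xi$ with bounded gradient, and that vanish outside a set on which $|\xi|$ and $|\nabla U|$ are bounded. Integration by parts, together with the operator identity $\Theta_i\theta_i=\theta_i(I-\Theta_i)$, gives

$$
\langle G,\mathcal Bg\rangle=-\langle\mathcal BG,g\rangle\qquad(g\in\mathscr S),
$$

whenever $G$ is locally $H^1$ in $\xi$ and $G,\mathcal BG\in L^2$.

**Lemma 8.** *The space $\mathscr S$ is a core for $\mathcal L$ in $L^2$.*

*Proof.* For each $\alpha$, the ZZ process is non-explosive and preserves $\pi(\mathrm d\xi\mid\alpha)\otimes\mu$ (Bierkens et al., 2019, Theorem 2.2). By Dynkin's formula, the dense space $\mathscr S$ lies in the domain of $\mathcal L_{\rm ZZ}$, and the semigroup is strongly continuous. Since $D$ is bounded, it suffices to show that any $w\in L^2$ orthogonal to $(I-\mathcal L_{\rm ZZ})\mathscr S$ vanishes.

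For almost every $\alpha$, such a $w$ solves $w+\mathcal Bw+\sum_ia_i\Theta_iw=0$ in distributions. In particular, $\sum_is_i\theta_i\partial_iw$ is locally square integrable. Let $\psi\in C_c^\infty(\mathbb R^p)$, and let a subscript denote conditioning on $\alpha$. Mollification commutes with $\sum_is_i\theta_i\partial_i$, so $\langle\psi w,\mathcal B(\psi w)\rangle_\alpha=0$. The equation then gives

$$
\|\psi w\|_\alpha^2\le\Big\langle\psi w,\ w\sum_is_i\theta_i\partial_i\psi\Big\rangle_\alpha .
$$

Letting $\psi\uparrow1$ with $\sup|\nabla\psi|\to0$ shows that $w=0$. ∎

The next identities hold for $g\in\mathscr S$, and extend to the domain of $\mathcal L$ by Lemma 8. First,

$$
-\langle g,\mathcal Lg\rangle=\mathcal E(g):=\sum_i\|a_i^{1/2}\Theta_ig\|^2+\eta\langle g,Dg\rangle .\tag{8}
$$

Second, if $u=u(\xi,\alpha)$ and $u,\nabla u\in L^2$, then

$$
\langle u,\mathcal Lg\rangle=-\sum_i\langle s_i\theta_i\partial_iu,g\rangle-\eta\langle u,Dg\rangle .\tag{9}
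$$

In the $i$th term of the sum, $g$ may be replaced by $\Theta_ig$. Under (D) we have $M^{-1}(I-P)\le D\le2(I-P)$, and hence

$$
\begin{gathered}
\|g-\mathbb E_\mu g\|^2\le\sum_i\|\Theta_ig\|^2\le\frac{\mathcal E(g)}{2\underline\gamma},\qquad
\|g-Pg\|^2\le\frac{M\mathcal E(g)}\eta,\\
\eta^2\langle u,Dg\rangle^2\le2\eta\,\|u-\phi\|^2\,\mathcal E(g)\quad\text{for any }\phi=\phi(\xi).
\end{gathered}\tag{10}
$$

Our lower bounds use a form of the standard variational bound for non-reversible processes (see Komorowski et al., 2012). Let $X_t$ be the stationary process.

**Lemma 9.** *Suppose that $u\in L^2$ satisfies $\langle u,\mathcal Lg\rangle^2\le K\mathcal E(g)$ on the domain of $\mathcal L$. Then*

$$
\mathbb E\{u(X_t)-u(X_0)\}^2\le2Kt,\qquad T(\eta)\ge\frac{\operatorname{Var}(u)}{2K},\qquad\sigma_f^2(\eta)\ge\frac{2\operatorname{Cov}(f,u)^2}K .
$$

*Proof.* We may centre $u$ and $f$. Integrating along the semigroup and applying the Cauchy–Schwarz inequality gives

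$$
\langle u,g-e^{t\mathcal L}g\rangle^2\le\tfrac12Kt\,(\|g\|^2-\|e^{t\mathcal L}g\|^2).
$$

By density we may take $g=u$. Since $\|u\|^2-\|e^{t\mathcal L}u\|^2\le2\langle u,u-e^{t\mathcal L}u\rangle$, it follows that $\langle u,u-e^{t\mathcal L}u\rangle\le Kt$. This is the first claim. For $t>T(\eta)$ the left side is at least $\|u\|^2/2$, which gives the second.

For the third, let $g=(\varepsilon-\mathcal L)^{-1}f$. Then

$$
\langle f,u\rangle^2=(\varepsilon\langle u,g\rangle-\langle u,\mathcal Lg\rangle)^2\le(\varepsilon\|u\|^2+K)\{\varepsilon\|g\|^2+\mathcal E(g)\}.
$$

The last factor equals $\langle f,g\rangle$. Let $\varepsilon\downarrow0$. ∎

### B.2 Proof of Proposition 1

Let $f$ be centred and non-zero, and fix $\varepsilon>0$. Put $g=(\varepsilon-\mathcal L)^{-1}f$, $g^*=(\varepsilon-\mathcal L^*)^{-1}f$ and $\Phi(\eta)=\langle f,g\rangle=\langle f,g^*\rangle>0$.

Both $\mathcal L_{\rm ZZ}$ and its adjoint are dissipative, so $\eta\langle g,Dg\rangle\le\Phi$ and $\eta\langle g^*,Dg^*\rangle\le\Phi$. The resolvent identity gives $\Phi'=-\langle g^*,Dg\rangle$. Since $D$ is self-adjoint and non-negative, the Cauchy–Schwarz inequality yields $|\eta\Phi'|\le\Phi$. Integrate this inequality and let $\varepsilon\downarrow0$. ∎

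### B.3 Proof of Theorem 2

Let $u=\phi(\xi_i)$, with $\phi$ smooth and bounded and $|\phi'|\le1$. For $g\in\mathscr S$ put $v=\mathbb E_\mu(\theta_ig)$. Expanding $g$ in the orthogonal basis of products of the $\theta_l$ shows that

$$
\mathcal E(g)\ge\mathbb E(a_iv^2)+\eta\langle v,Dv\rangle\ge\mathbb E\{\Lambda_i\,(\Pi v)^2\}.
$$

By (9), $\langle u,\mathcal Lg\rangle=-\mathbb E\{\phi'(\xi_i)\,\Pi v\}$. Hence Lemma 9 applies with $K=\mathbb E(1/\Lambda_i)$. Letting $\phi$ tend to the identity proves the first claim, by Fatou's lemma.

For the second claim, note that $\Lambda_i\ge2\underline\gamma$ and that $\Lambda_i$ is non-decreasing in $\eta$. Fix $\xi$, and suppose that $\Lambda_i(\xi;\eta)$ stays bounded as $\eta\to\infty$. Near-minimisers in (4) are then bounded in the conditional $L^2$ space, so they have a weak limit point $v$ with mean one. Both quadratic forms in (4) are weakly lower semicontinuous. Therefore

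$$
\mathbb E(v\,Dv\mid\xi)=0,\qquad\mathbb E(a_iv^2\mid\xi)<\infty .
$$

As $\mathcal Q$ is a contraction, the first relation implies $\mathcal Qv=v$, and ergodicity gives $v=1$. The second then gives $\mathbb E(|\partial_iU|\mid\xi)<\infty$.

Under the hypothesis of the theorem, we conclude that $\Lambda_i\to\infty$ almost surely. Thus $K\to0$ by dominated convergence. The claim about $\sigma_f^2$ follows from Lemma 9, on choosing $\phi$ with $\operatorname{Cov}(f,u)\ne0$.

For the third claim, the expected number of flips of $\theta_i$ in $[0,t]$ is $t\,\mathbb E\lambda_i$. Apply Markov's inequality. ∎

### B.4 Proof of Proposition 7

Let $\boldsymbol\nu$ be the prior of $\tau$, and put $S=\operatorname{diag}(\tau_i^2)$. Up to a normalising constant,

$$
V=\ell(\xi)+\tfrac12\xi^\top(\Sigma+S)^{-1}\xi+\tfrac12\log\det(\Sigma+S).
$$

Since $\Sigma\preceq\Sigma+S\preceq\Sigma+I$, the gradient bounds in (A) hold and $V(0,\cdot)$ has bounded oscillation. The gradient bounds place $\int\exp\{V(0,\tau)-V(\xi,\tau)\}\,\mathrm d\xi$ between two positive constants. Normalisation then bounds $|V(0,\tau)|$.

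Given $(\xi,\tau)$, the vector $\xi-m$ is Gaussian with mean $S(\Sigma+S)^{-1}\xi$ and covariance $(\Sigma^{-1}+S^{-1})^{-1}$. This covariance lies between $S/(1+\|\Sigma^{-1}\|)$ and $S$. Thus $\partial_iU=\partial_i\ell+(\xi_i-m_i)/\tau_i^2$ is conditionally Gaussian, with mean bounded by $C\langle\xi\rangle$ and standard deviation comparable to $\tau_i^{-1}$. These facts give (B).

Up to factors bounded above and below, the density of $\pi(\mathrm d\tau\mid\xi)$ with respect to $\boldsymbol\nu$ is $F/\boldsymbol\nu(F)$, where $F(\tau)=\exp\{-\xi^\top(\Sigma+S)^{-1}\xi/2\}$. The function $F$ is non-decreasing in each $\tau_i$. By Harris's inequality, non-decreasing functions of independent real random variables have non-negative covariance. This gives (C), both for independent scales and for a single common scale.

Finally, (D) holds because the updates are exact. ∎

### B.5 Upper bounds in Theorems 3 and 5

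Let Assumption 1 hold. By (A), we have $V\ge c|\xi|^2-C$, so the moments $\int\langle\xi\rangle^2e^{-V}\mathrm d\xi$ are bounded uniformly in $\tau$. Since $\nabla\bar U=\mathbb E(\nabla V\mid\xi)$, the marginal potential $\bar U$ also satisfies (A). For vector fields $v(\xi)$, write

$$
\nabla^*v=-\operatorname{div}v+\nabla\bar U\cdot v,\qquad\mathcal N(v)^2=\|\nabla v\|^2+\|\langle\xi\rangle v\|^2 .
$$

We need a regularity estimate that does not use the Hessian of $\bar U$, since we have no bound on it that is uniform in $\nu$.

**Lemma 10.** *For each centred $f(\xi)\in L^2$, the equation $\nabla^*\nabla\phi=f$ has a unique centred weak solution $\phi_f\in H^1(e^{-\bar U})$, and $\mathcal N(\nabla\phi_f)\le C\|f\|$.*

*Proof.* For $\psi\in C_c^\infty$, we have $\mathbb E(\psi^2\,\xi\cdot\nabla\bar U)=\mathbb E(p\psi^2+2\psi\,\xi\cdot\nabla\psi)$. By (A) and density,

$$
\|\langle\xi\rangle\psi\|\le C(\|\nabla\psi\|+\|\psi\|)\qquad\text{for all }\psi\in H^1(e^{-\bar U}).\tag{11}
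$$

It follows that $\|\psi\|^2\le\|\nabla\psi\|^2+2\,\mathbb E(\psi^2;|\xi|\le r)$ for some $r\le C$. On this ball, $e^{-\bar U}$ is bounded above and below. Subtracting from $\psi$ its mean on the ball, and using the Poincaré inequality there, gives $\operatorname{Var}(\psi)\le C\|\nabla\psi\|^2$. Hence $\phi=\phi_f$ exists, is unique, and satisfies $\|\nabla\phi\|+\|\langle\xi\rangle\phi\|\le C\|f\|$.

Let $\omega=\min(\langle\xi\rangle,n)$. Testing the equation with $\omega^2\phi$, and applying (11) to $\omega\phi$, gives

$$
\|\omega\nabla\phi\|^2\le\|f\|\,\|\omega^2\phi\|+2\|\omega\nabla\phi\|\,\|\phi\|,\qquad\|\omega^2\phi\|\le C(\|\omega\nabla\phi\|+\|f\|).
$$

Letting $n\to\infty$, we obtain $\|\langle\xi\rangle\nabla\phi\|\le C\|f\|$. Therefore $\Delta\phi=\nabla\bar U\cdot\nabla\phi-f$ has norm at most $C\|f\|$, and $\phi$ is locally $H^2$.

For compactly supported $\psi\in H^2$, integration by parts gives

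$$
\|\nabla^2\psi\|^2=\|\Delta\psi\|^2+\mathbb E\{\nabla\bar U\cdot(\nabla^2\psi\,\nabla\psi-\Delta\psi\,\nabla\psi)\}.
$$

Thus $\|\nabla^2\psi\|\le C(\|\Delta\psi\|+\|\langle\xi\rangle\nabla\psi\|)$. Apply this to $\psi=\chi(\xi/n)\phi$, with $\chi$ a smooth cutoff, and let $n\to\infty$. ∎

The next lemma uses the modified norm of Dolbeault et al. (2015), which Andrieu et al. (2021) adapted to PDMPs. We insert weights that send the flux of probability through selected values of the scale. Without them, the estimate would involve $\mathbb E_\nu\tau^{-2}$, which may be infinite.

**Lemma 11.** *Take either $s_i=1$ or $s_i=\tau_i$. Let $w_i=w(\tau_i)$, with $w$ positive and bounded. Suppose that for all $i$ and $\xi$,*

$$
\eta\operatorname{Var}(w_i\mid\xi)+\mathbb E\Big\{w_i^2\Big(\frac{s_i}{\tau_i}+\frac{s_i^2}{\eta\tau_i^2}\Big)\Bigm|\xi\Big\}\le R\,\{\mathbb E(s_iw_i\mid\xi)\}^2.\tag{12}
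$$

*Then $T(\eta)\le CR$.*

*Proof.* Since $\tau_i\le s_i\le1$, condition (12) forces $R\ge1+\eta^{-1}$. Put $\rho_i=w_i/\mathbb E(s_iw_i\mid\xi)$. Then $\mathbb E(s_i\rho_i\mid\xi)=1$, and $|\nabla\rho_i|\le2M\langle\xi\rangle\rho_i$ by (A). By (12), each of

$$
\mathbb E(\rho_i^2\mid\xi),\qquad\eta\operatorname{Var}(\rho_i\mid\xi),\qquad\mathbb E(\rho_i^2s_i/\tau_i\mid\xi),\qquad\eta^{-1}\mathbb E(\rho_i^2s_i^2/\tau_i^2\mid\xi)
$$

is at most $R$.

**Step 1: a weighted test function.** For a vector field $v(\xi)$, define $Gv=\sum_i\theta_i\rho_iv_i$. Then $\|Gv\|^2\le R\|v\|^2$ and $\mathbb E_\mu Gv=0$. If $\mathcal N(v)<\infty$, then $\mathcal BGv=b_0+b_2$, where

$$
b_0=\sum_is_i\{\partial_i(\rho_iv_i)-\partial_iU\,\rho_iv_i\},\qquad b_2=\sum_{i\ne l}\theta_i\theta_l\,s_l\,\partial_l(\rho_iv_i).
$$

By (B), we have $\mathbb E(a_i\mid\xi,\tau)\le C\langle\xi\rangle s_i/\tau_i$. Conditioning first on $(\xi,\tau)$ and then on $\xi$, we find

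$$
\begin{aligned}
\mathcal E(Gv)&\le\sum_i\mathbb E\big[v_i^2\{a_i\rho_i^2+2\eta\operatorname{Var}(\rho_i\mid\xi)\}\big]\le CR\,\mathcal N(v)^2,\\
\|b_0\|^2&\le C\sum_i\mathbb E\{\rho_i^2s_i^2\tau_i^{-2}(|\nabla v|^2+\langle\xi\rangle^2|v|^2)\}\le C\eta R\,\mathcal N(v)^2,\\
\|b_2\|^2&\le C\sum_i\mathbb E\{\rho_i^2(|\nabla v|^2+\langle\xi\rangle^2|v|^2)\}\le CR\,\mathcal N(v)^2 .
\end{aligned}
$$

In particular,

$$
\mathcal E(Gv)+\eta^{-1}\|b_0-Pb_0\|^2+\|b_2\|^2\le CR\,\mathcal N(v)^2.\tag{13}
$$

Clearly $\mathbb E_\mu b_2=0$. For $\psi\in C_c^\infty(\mathbb R^p)$, integration by parts gives

$$
\langle\psi,b_0\rangle=-\sum_i\mathbb E(s_i\rho_iv_i\,\partial_i\psi)=-\mathbb E(v\cdot\nabla\psi).
$$

Hence $Pb_0=-\nabla^*v$.

**Step 2: the correction term.** For $g\in L^2$, put $f=\Pi g-\mathbb Eg$ and $Jg=G\nabla\phi_f$. By Lemma 10, $\|J\|\le CR^{1/2}$. For $g\in\mathscr S$, Step 1 with $v=\nabla\phi_f$ gives

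$$
\langle\mathcal Lg,Jg\rangle=\|f\|^2-\langle g-Pg,b_0-Pb_0\rangle-\langle g-\mathbb E_\mu g,b_2\rangle-\mathcal E(g,Gv),
$$

where $\mathcal E(\cdot,\cdot)$ is the symmetric bilinear form associated with $\mathcal E$. By (10), (13) and Lemma 10,

$$
\langle\mathcal Lg,Jg\rangle\ge\|f\|^2-C\{R\,\mathcal E(g)\}^{1/2}\|f\|.
$$

Next, $J\mathcal Lg=G\nabla\psi$ with $\psi=\phi_{\Pi\mathcal Lg}$. By (9) and (10),

$$
\|\nabla\psi\|^2=\langle\psi,\mathcal Lg\rangle\le C\|\nabla\psi\|\,\mathcal E(g)^{1/2}.
$$

Consequently,

$$
|\langle g,J\mathcal Lg\rangle|\le\|g-\mathbb E_\mu g\|\,\|G\nabla\psi\|\le CR^{1/2}\mathcal E(g).
$$

Finally, (10) gives

$$
\operatorname{Var}(g)-\|f\|^2\le\|g-Pg\|^2+\|g-\mathbb E_\mu g\|^2\le CR\,\mathcal E(g).
$$

Combining these bounds,

$$
\langle\mathcal Lg,Jg\rangle+\langle g,J\mathcal Lg\rangle\ge\tfrac12\operatorname{Var}(g)-C_1R\,\mathcal E(g).
$$

By Lemma 8, this holds on the whole domain of $\mathcal L$.

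**Step 3: decay.** Choose $\delta=c/R$ so that $\delta C_1R\le2$ and $\delta\|J\|\le1/2$. Then $H(g)=\|g\|^2-\delta\langle g,Jg\rangle$ lies between $\|g\|^2/2$ and $3\|g\|^2/2$. For centred $g$ in the domain, $g_t=e^{t\mathcal L}g$ satisfies

$$
\frac{\mathrm d}{\mathrm dt}H(g_t)\le-\frac\delta2\|g_t\|^2\le-\frac\delta3H(g_t).
$$

Thus $\|g_t\|^2\le3e^{-\delta t/3}\|g\|^2$, and this extends to $L^2_0$ by density. ∎

*Upper bound in Theorem 3.* Define

$$
h(\tau)=\min(1,\eta^2\tau^2),\qquad k(\tau)=\min\{1,(\eta\tau)^{-1}\},
$$

so that $\Gamma=\eta\,\nu(k)/\nu(h)$. Write $h_i=h(\tau_i)$ and $k_i=k(\tau_i)$, and let $\bar h_i$ and $\bar k_i$ be their conditional means given $\xi$. The functions $h$ and $k$ take values in $[0,1]$, are monotone in opposite directions, and satisfy $h+k\ge1$. Therefore

$$
\max\{\operatorname{Var}(h_i\mid\xi),\ \operatorname{Var}(k_i\mid\xi),\ \mathbb E(h_ik_i\mid\xi)\}\le\bar h_i\bar k_i,\qquad\nu(hk)\le\nu(h)\nu(k).\tag{14}
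$$

Checking the cases $\eta\tau\le1$ and $\eta\tau>1$ gives $h^2\{\tau^{-1}+(\eta\tau^2)^{-1}\}\le2\eta hk$. With $s_i=1$ and $w=h$, the left side of (12) is thus at most $3\eta\bar h_i\bar k_i$. By (C), we may take $R=3M^2\Gamma$, so $T\le C\Gamma$. The bound on $\sigma^2_{\xi_j}+\eta^{-1}$ follows because $\operatorname{Var}(\xi_j)\le C$ and $\Gamma\ge\eta^{-1}$. ∎

*Proof of Theorem 5.* Let $s_i=\tau_i$. By (C), condition (12) holds for $w(\tau)=\tau$ with $R=M(\eta+1+\eta^{-1})/\nu(\tau^2)$. It also holds for $w=1$ with $R=M^2(1+\eta^{-1})/\nu(\tau)^2$. Lemma 11 gives the bound on $T$. By (A) and (B), we have $\mathbb E\lambda_i=\mathbb E(a_i)/2\le C$. ∎

### B.6 Lower bound in Theorem 3

Let Assumption 1 hold and fix $j$. We construct $\phi(\xi)$ and $u(\xi,\alpha)$ such that

$$
\operatorname{Cov}(\xi_j,\phi)\ge c,\qquad\|u-\phi\|^2\le\frac C{\eta\Gamma},\qquad\langle u,\mathcal Lg\rangle^2\le\frac C\Gamma\,\mathcal E(g).\tag{15}
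$$

This suffices. If $\eta\Gamma$ exceeds a large enough constant $C_0$, then $\operatorname{Cov}(\xi_j,u)$ and $\operatorname{Var}(u)$ are bounded below. Lemma 9 then gives $T\ge c\Gamma$ and $\sigma^2_{\xi_j}\ge c\Gamma$. Otherwise $\eta^{-1}\ge\Gamma/C_0$. In that case we use $T\ge(4\eta)^{-1}$, which follows from (9), (10) and Lemma 9 applied to any bounded non-constant function of $\alpha$.

**The case $\eta\le1$.** Here $(\eta\Gamma)^{-1}=\nu(\tau^2)$. Take $\phi=\xi_j$ and $u=m_j$. The first bound in (15) holds because $e^{-\bar U}\ge c$ on the unit ball. The second follows from (A) and (B). The third follows from (9) and (10), since $\nabla u=0$.

**The case $\eta>1$.** Fix a non-zero smooth function $\psi\ge0$ supported in the unit ball, and take $\phi=(\xi_j-\mathbb E\xi_j)\psi$. The first bound in (15) holds for the same reason as before, and the derivatives of $\phi$ up to order two are bounded by $C$.

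On the unit ball, (A) shows that the conditional law of $\tau_i$ given $\xi$ lies between $c\nu$ and $C\nu$. Writing $\bar a_i=\mathbb E(a_i\mid\xi,\tau)$, we also have there, by (A) and (B),

$$
|\nabla\bar k_i|\le C\bar k_i,\quad\mathbb E\{(\xi_i-m_i)^2\mid\xi,\tau\}\le C\tau_i^2,\quad\bar a_i\ge c/\tau_i,\quad\mathbb E(a_i^2\mid\xi,\tau)\le C\bar a_i^2.\tag{16}
$$

Let $I_i=\mathbf 1(\eta\tau_i\le1)$ be the indicator of a narrow well, and define

$$
u=\phi-\sum_iI_i\,(\xi_i-m_i)\,\partial_i\phi/\bar k_i .
$$

Then $\partial_iu=(y_i+y_i')\,\partial_i\phi+r_i$, where

$$
y_i=\frac{(1-I_i)k_i\,a_i}{\bar k_i\,\bar a_i},\qquad y_i'=1-\frac{I_i}{\bar k_i}-y_i,\qquad r_i=-\sum_lI_l(\xi_l-m_l)\,\partial_i\Big(\frac{\partial_l\phi}{\bar k_l}\Big).
$$

The three parts will be controlled by the flips, the hyperparameter updates and the refreshment, respectively. Since $k_i=1$ when $I_i=1$, we have $\mathbb E(y_i'\mid\xi,\tau)=1-k_i/\bar k_i$, and so $\mathbb E(y_i'\mid\xi)=0$.

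The definitions of $h$ and $k$ give

$$
I_i\eta^2\tau_i^2\le h_ik_i,\qquad(1-I_i)k_i^2\le(1-I_i)k_i^2\,\eta\tau_i\le h_ik_i .
$$

Using (14), (16) and $\nu(h)/\nu(k)=\eta/\Gamma$, we obtain the following bounds, the last two for $|\xi|\le1$:

$$
\begin{aligned}
\|u-\phi\|^2+\sum_i\|r_i\|^2&\le\frac{C\,\nu(hk)}{\eta^2\nu(k)^2}\le\frac C{\eta\Gamma},\\
\mathbb E(y_i^2/a_i\mid\xi)&\le\frac{C\,\nu(hk)}{\eta\,\nu(k)^2}\le\frac C\Gamma,\\
\mathbb E(y_i'^2\mid\xi)&\le\frac{\operatorname{Var}(k_i\mid\xi)}{\bar k_i^2}+\mathbb E(y_i^2\mid\xi)\le\frac{C\eta}\Gamma .
\end{aligned}
$$

The first line contains the second bound in (15). For the third bound, we have

$$
|\langle\theta_i\partial_iu,g\rangle|\le\|a_i^{-1/2}y_i\partial_i\phi\|\,\|a_i^{1/2}\Theta_ig\|+\|y_i'\partial_i\phi\|\,\|g-Pg\|+\|r_i\|\,\|\Theta_ig\| .
$$

By (8), (10) and $\eta>1$, each term is at most $C\{\mathcal E(g)/\Gamma\}^{1/2}$. By (10), so is $\eta|\langle u,Dg\rangle|$. Identity (9) completes the proof of (15). ∎

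### B.7 Proof of Theorem 3 in setting (II)

In this section, constants do not depend on $p$. Put $z_i=(\xi_i-m_i)/\tau_i$. Given $\xi$, the pairs $(z_i,\tau_i)$ are independent, with laws proportional to

$$
p_0(\xi_i-\tau z)\,e^{-z^2/2}\,\mathrm dz\,\nu(\mathrm d\tau).
$$

The normalised density depends on $\xi$ only through $\xi_i$. It lies between $c\,e^{-z^2/2-M|z|}$ and $Ce^{-z^2/2+M|z|}$, and its logarithmic derivative in $\xi_i$ is bounded by $2M$.

We have $\partial_iU=\partial_i\ell+z_i/\tau_i$ and $|\partial_i\ell-\partial_i\bar U|\le M$. Given $(\xi,\tau)$, the variable $z_i$ has bounded density and bounded second moment. Hence the conditional $L^1$ and $L^2$ norms of $a_i$ are both comparable to $|\partial_i\ell|+\tau_i^{-1}$. It follows that (16) holds for all $\xi$. The law of $\tau_i$ given $\xi$ lies between $c\nu$ and $C\nu$ for all $\xi$, so (C) holds too. The Cramér–Rao and Poincaré inequalities give $M^{-1}\le\operatorname{Var}(\xi_j)\le M$.

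For the lower bound, repeat Section B.6 with $\phi=\xi_j$ in both cases. Then $u$ depends only on $(\xi_j,m_j,\tau_j)$, so every sum has a single non-zero term.

For the upper bound, the dimension entered Section B.5 only through Lemma 10 and (13). We prove both again with

$$
\mathcal N(v)^2=\|v\|^2+\|\nabla v\|^2+\sum_i\|v_i\,\partial_i\bar U\|^2 ,
$$

where matrices carry the Frobenius norm. Lemma 10 still applies with some finite constant, which justifies the integrations by parts below. Bochner's identity gives

$$
\|f\|^2=\|\nabla^2\phi_f\|^2+\mathbb E(\nabla\phi_f\cdot\nabla^2\bar U\,\nabla\phi_f)\ge\|\nabla^2\phi_f\|^2+M^{-1}\|\nabla\phi_f\|^2 .
$$

The identity $\|v_i\partial_i\bar U\|^2=\mathbb E\{\partial_i(v_i^2\partial_i\bar U)\}$ gives $\|v_i\partial_i\bar U\|^2\le4\|\partial_iv_i\|^2+2M\|v_i\|^2$. Together these show that $\mathcal N(\nabla\phi_f)\le C\|f\|$.

Next, $|\partial_i\rho_i|\le2M\rho_i$, and $\partial_l\rho_i=0$ for $l\ne i$. The summands of $b_0$ are independent given $\xi$, and the products $\theta_i\theta_l$ with $i<l$ are orthogonal. Therefore

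$$
\begin{aligned}
\mathcal E(Gv)&\le CR\sum_i\mathbb E\{(1+|\partial_i\bar U|)v_i^2\},\\
\|b_0-Pb_0\|^2&\le\sum_i\|\partial_i(\rho_iv_i)-\partial_iU\,\rho_iv_i\|^2\le C\eta R\,\mathcal N(v)^2,\\
\|b_2\|^2&\le2\sum_{i\ne l}\|\rho_i\,\partial_lv_i\|^2\le2R\|\nabla v\|^2 .
\end{aligned}
$$

This proves (13). ∎

### B.8 Proof of Theorem 4

Put $\psi(y)=y^{1/2}/Z(y^{1/2})$ on $[1,b^2]$. By hypothesis, $\psi$ is non-decreasing and $\psi(y)/y$ is non-increasing. We use the classical fact that such a function is comparable to a concave one (see Bergh and Löfström, 1976). Explicitly, for $y\ge0$ let

$$
\widehat\psi(y)=\min\Big\{\psi(1)y,\ \psi(b^2),\ \min_{n\in\mathbb Z:\ 1\le2^n\le b^2}\psi(2^n)(1+2^{-n}y)\Big\}.
$$

On $[1,b^2]$, each entry is at least $\psi(y)$. Choosing $n$ with $2^n\le y<2^{n+1}$ gives $\widehat\psi(y)\le3\psi(y)$.

The function $\widehat\psi$ is concave and piecewise linear, vanishes at zero, and eventually equals $W=\psi(b^2)$. It is therefore a finite sum

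$$
\widehat\psi(y)=W\sum_lw_l\min(1,t_l^2y),\qquad w_l,t_l>0,\qquad\sum_lw_l=1 .
$$

Choose $\eta_0\ge\max_lt_l$, and let $\nu=\frac12\delta_\varepsilon+\frac12\sum_lw_l\,\delta_{t_l/\eta_0}$.

Let $\eta=\eta_0x$ with $x\in[1,b]$. For sufficiently small $\varepsilon$, the numerator of (1) lies in $[\eta/2,\eta]$. The denominator equals $\{\varepsilon^2\eta^2+\widehat\psi(x^2)/W\}/2$, which then lies between $\psi(x^2)/(2W)$ and $2\psi(x^2)/W$. With $A=\eta_0W$, we obtain

$$
A\,Z(x)/4\le\Gamma(\eta_0x)\le2A\,Z(x).
$$

Moreover, $\eta\Gamma(\eta)\ge\eta_0^2/2$. If $\eta_0$ is chosen large enough, the term $\eta^{-1}$ in (6) can therefore be absorbed. Theorem 3 gives the result. ∎

## C General Gibbs-PDMP samplers

Let $\mu$ now be any probability measure on a space of velocities. Consider a Markov process that keeps $\alpha$ fixed, preserves $\pi\otimes\mu$, and has a strongly continuous semigroup on $L^2$ with generator $\mathcal A$. By a Gibbs-PDMP sampler we mean the process with generator $\mathcal L=\mathcal A-\eta D$, with $\mathcal Q$ as in Assumption 1.

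Define $\mathcal E(g)=-\langle g,\mathcal Lg\rangle$. Since $\mathcal A$ is dissipative, $\mathcal E(g)\ge\eta\langle g,Dg\rangle$. Hence Lemma 9 remains valid, as do the bounds on $\|g-Pg\|$ and $\langle u,Dg\rangle$ in (10).

*Proof of Theorem 6.* If $u$ depends only on $\alpha$, then $\langle u,\mathcal Ag\rangle=0$. As in Section B.6, this gives $T\ge(4\eta)^{-1}$, which proves the first part when $\nu(\tau^2)$ exceeds a small constant. Otherwise take $u=m_1$. Then $\|u-\xi_1\|^2\le C\nu(\tau^2)$, so $\operatorname{Var}(u)\ge c$. Lemma 9 applies with $K=C\eta\,\nu(\tau^2)$, and the first part follows.

Now suppose that $\mathrm d\xi/\mathrm dt=\theta$. Let $u(\xi,\alpha)$ be $C^1$ in $\xi$ with $u,\nabla u\in L^2$, and let $Y_t$ be the stationary process generated by $\mathcal A$. Then

$$
\langle u,e^{t\mathcal A}g-g\rangle=\mathbb E[\{u(Y_0)-u(Y_t)\}g(Y_t)]=-\int_0^t\langle\theta\cdot\nabla u,e^{(t-r)\mathcal A}g\rangle\,\mathrm dr .
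$$

Dividing by $t$ and letting $t\downarrow0$ shows that (9) holds with $s_i=1$.

Let $\kappa=\nu(\tau\le\eta^{-1})$, and take the compactly supported $\phi$ of Section B.6, which has $\operatorname{Var}(\phi)\ge c$. Since $|\langle\phi,\mathcal Lg\rangle|\le C\|g\|$, we have $T\ge c$. We may therefore assume that $\eta\kappa$ exceeds a large constant.

Define $u$ and $r_i$ as in Section B.6, with $\bar k_i$ replaced by $\kappa_i=\mathbb E(I_i\mid\xi)$. On the unit ball, $\kappa_i\asymp\kappa$ and $|\nabla\kappa_i|\le C\kappa_i$. We have $\partial_iu=(1-I_i/\kappa_i)\partial_i\phi+r_i$. The first term has conditional mean zero given $\xi$, and squared norm at most $C/\kappa$. Also,

$$
\|u-\phi\|^2+\sum_i\|r_i\|^2\le C/(\eta^2\kappa).
$$

It follows that $\operatorname{Var}(u)\ge c$ and, by (9) and (10), that

$$
|\langle u,\mathcal Lg\rangle|\le C\{\mathcal E(g)/(\eta\kappa)\}^{1/2}+C\|g\|/(\eta\kappa).
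$$

Centre $u$ and integrate along the semigroup, as in Lemma 9. This gives

$$
\langle u,u-e^{t\mathcal L}u\rangle\le C\|u\|\big[\{t/(\eta\kappa)\}^{1/2}+t/(\eta\kappa)\big].
$$

For $t>T(\eta)$ the left side is at least $\|u\|^2/2$. Hence $T(\eta)\ge c\,\eta\kappa$. ∎
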